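# Exact drift estimation along the future path of reversible diffusions on the torus in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary reversible diffusion with bounded drift and unit diffusion matrix is observed up to time $T$ on the torus of dimension $d\ge3$. On Sobolev classes of order $\beta>d/2$, the rate exponent for estimating the drift at a fixed point cannot exceed $(\beta-d/2)/(2\beta)$. We determine how much is gained if accuracy is required instead at the points which the process visits during the next $S$ units of time. For fixed $S$ and every $\beta>1$, the minimax rate is $(\log T/T)^{(\beta-1)/(2\beta+d-2)}$. We find the exact limit of the minimax error probability, also for polynomial horizons below the critical one at which the polynomial gain disappears. The limit involves the best constant in a capacitary interpolation inequality. For fixed $S$ and $d\ge4$, it is attained adaptively on compact scales of classes. For $d=3$ and error probabilities up to $0.39$, this is impossible.

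**Keywords** Ergodic diffusion · Minimax drift estimation · Exact constants · Newtonian capacity · Sharp adaptivity

**Mathematics Subject Classification** 62M05 · 62G20 · 60J45

## 1 Introduction and motivation

An estimated drift is often used to forecast or steer the process from which it was learned. It is then evaluated at the future states of that process and nowhere else. A scalar diffusion sweeps out intervals, but a multidimensional one never hits a given point. The worst-case error at a fixed point may therefore say little about the errors that are actually incurred.

Suppose that $X^T=(X_t)_{0\le t\le T}$ is observed, where
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad 2b\rho_b=\nabla\rho_b, \tag{1.1}$$
and $\rho_b$ is the invariant density. Strauch [17] studies the exact adaptive risk for estimating $b(x_0)$ on $\mathbb R^d$ when $b\rho_b$ lies in a Sobolev ball of order $\beta>d/2$. The rate there is
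$$(\log T/T)^{\frac{\beta-d/2}{2\beta}}. \tag{1.2}$$
It is forced by a single narrow bump at $x_0$. For $d\ge3$, the process is very unlikely to meet this bump in the near future.

We ask how far the rate (1.2) and the restriction $\beta>d/2$ can be improved at the points which the process does visit. We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge3$, with bounded drifts and with the loss
$$\mathcal L(\widehat b,b):=\operatorname*{ess\,sup}_{T\le t\le T+S}\sqrt{\rho_b(X_t)}\;\big|\widehat b(X_t)-b(X_t)\big|. \tag{1.3}$$
The estimator $\widehat b$ is based on $X^T$ only. The weight $\sqrt{\rho_b}$ equalizes the noise level and does not affect rates.

Let us state the result for fixed $S$. Let $\Sigma(\beta,L)$ be the Sobolev class and $\mathbb K_\beta$ the capacitary constant of Sect. 2. For $\beta>1$ and $L,\lambda>0$, we prove
$$\lim_{T\to\infty}\inf_{\widehat b}\sup_{b\in\Sigma(\beta,L)}\mathbf P_b\big(\mathcal L(\widehat b,b)>\psi_T\big)=1-\mathrm e^{-\lambda},$$
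where
$$\psi_T\sim\frac12\Big(\frac{\mathbb K_\beta SL^2}{\lambda}\Big)^{\frac{d}{2(2\beta+d-2)}}\Big(\frac{4\log T}{(2\beta+d-2)T}\Big)^{\frac{\beta-1}{2\beta+d-2}}.$$
The exponent is strictly larger than that in (1.2). For $d=3$ and $\beta=2$, it is $1/5$ instead of $1/8$. We also locate the limits of the improvement.

- The smoothness threshold drops from $d/2$ to $1$, and no further.
- For $\beta>d/2$ and $S\asymp T^\gamma$, the exponent in (1.2) can be improved if and only if $\gamma<(d-2)/(2\beta)$.
- For fixed $S$ and $\lambda\le1/2$, the exact bound can be attained without knowing $(\beta,L)$ within a compact rectangle if and only if $d\ge4$.

Sharp adaptive drift estimation in the scalar case is due to Dalalyan [4]. For multidimensional diffusions, pointwise and uniform rates under Hölder conditions are given by Dalalyan and Reiß [5], Nickl and Ray [15], and Aeckerle-Willems and Strauch [1]. The periodic setting is that of [15]. Exact sup-norm asymptotics go back to Korostelev [12] and Donoho [6].

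Apart from [17], the closest work is that of Tsybakov [18], who treats the sup-norm on Sobolev classes in univariate white noise and shows that adaptation causes a loss of efficiency. The loss (1.3) has a different exponent and leads to a different extremal problem, and its cost of adaptation depends on the dimension. Capacity also governs the recovery of the topology of a domain from a Brownian path, see Guillaume [9]. We know of no earlier minimax result for (1.3).

Several of our tools are borrowed. We use sparse priors as in [7], block thresholding as in [10], quadratic functional estimation as in [3], and a selection rule in the spirit of [13]. The eigenvalue bound in Lemma 4 is of the "crushed ice" type [16]. The deviation bound follows the method of Gao et al. [8], and the obstruction in dimension three is an instance of Ingster's detection boundary [11].

**Outline of the paper** Section 2 introduces the classes and the normalization. The lower bound is stated in Sect. 3, and a matching estimator is constructed in Sect. 4. Section 5 treats adaptation, and Sect. 6 discusses the results. Auxiliary inequalities are proved in Appendix A, and the theorems in Appendix B.

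**General definitions and notation** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for Lebesgue norms, $K_h=h^{-d}K(\cdot/h)$, and $\mathcal Ff(\xi)=\int f(x)\mathrm e^{-\mathrm i\xi\cdot x}\mathrm dx$. For scalar or vector functions on $\mathbb T^d$ and on $\mathbb R^d$, respectively, put
$$\eta_\beta(f)^2:=\sum_{\xi\in2\pi\mathbb Z^d}|\xi|^{2\beta}|\mathcal Ff(\xi)|^2,\qquad \eta_\beta(f)^2:=(2\pi)^{-d}\int|\xi|^{2\beta}|\mathcal Ff(\xi)|^2\,\mathrm d\xi .$$
The process *visits* a set during a time interval if it spends positive time in that set.

## 2 Preliminaries

Throughout, $d\ge3$ and $B>0$ are fixed. Let $\Pi$ be the set of drifts $b=\nabla\rho/(2\rho)$ with $\|b\|_\infty\le B$, where $\rho=\rho_b$ is a positive Lipschitz probability density on $\mathbb T^d$. Denote by $\mathbf P_b$ the law of the stationary solution of (1.1). Put $g:=b\rho$ and
$$\Sigma(\beta,L):=\{b\in\Pi:\ \eta_\beta(b\rho_b)\le L\}.$$
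Uniformly on $\Pi$, the density $\rho$ is Lipschitz and bounded away from $0$ and $\infty$.

The capacity of a compact set $A\subset\mathbb R^d$ is
$$\operatorname{cap}A:=\inf\big\{\tfrac12\|\nabla w\|_2^2:\ w\in H^1(\mathbb R^d),\ w\ge1\text{ a.e. near }A\big\}.$$
For $\beta>1$, define
$$p:=2+\frac{4(\beta-1)}d,\qquad \mathbb K_\beta:=\sup\Big\{\frac{\operatorname{cap}\{|f|\ge1\}}{\eta_\beta(f)^2\,\|f\|_2^{p-2}}:\ 0\ne f=\nabla\phi,\ \phi\in C_c^\infty(\mathbb R^d)\Big\}.$$
Thus $\mathbb K_\beta$ is the best constant, for gradient fields, in
$$\operatorname{cap}\{|f|\ge y\}\le\mathbb K_\beta\,y^{-p}\,\eta_\beta(f)^2\,\|f\|_2^{p-2},\qquad y>0. \tag{2.1}$$
See [14] for capacitary inequalities in general.

**Lemma 1** *On compact subsets of $(1,\infty)$, $\mathbb K_\beta$ is bounded away from $0$ and $\infty$.*

*Proof* Any fixed $f$ with $\|f\|_\infty>1$ gives the lower bound. The ratio is invariant under dilations. We may thus assume that $\|f\|_2=c_d$, a constant so small that the part $f_0$ of $f$ with frequencies $|\xi|\le1$ satisfies $\|f_0\|_\infty\le1/2$. The test function $3|f-f_0|$ then gives $\operatorname{cap}\{|f|\ge1\}\le\frac92\eta_1(f-f_0)^2\le\frac92\eta_\beta(f)^2$. □

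We consider horizons $S=sT^\gamma$ with fixed $s>0$ and, unless stated otherwise,
$$0\le\gamma<\gamma_\beta:=\min\Big\{\frac{d-2}{2\beta},\frac{2(\beta-1)}d\Big\}. \tag{2.2}$$
Set
$$h:=\Big(\frac{\log T}{ST}\Big)^{\frac1{2\beta+d-2}},\qquad n:=\frac S{h^2},\qquad \tau:=\sqrt{\frac{2\log n}T},$$
$$\psi=\psi_T(\beta,L,\lambda):=\frac12\Big(\frac{\mathbb K_\beta SL^2\tau^{p-2}}\lambda\Big)^{1/p}. \tag{2.3}$$
By (2.2), the quantities $h$, $1/n$, $\psi$ and $Sh^{d-2}$ vanish polynomially in $T$. Moreover, for large $T$,
$$\tau^2\asymp\frac{\log T}T,\qquad\psi^2\asymp Sh^{2\beta-2}\asymp\tau^2h^{-d},\qquad n\le h^{-d}\le T. \tag{2.4}$$

*Remark 1* Passing to the torus does not improve the pointwise exponent. For $\beta>d/2$, a gradient bump of width $r=T^{-1/(2\beta)}$ and height $cr^{\beta-d/2}$, with $c$ small, lies in $\Sigma(\beta,L)$. Its Kullback–Leibler divergence from $b=0$ is bounded. The usual two-point argument thus excludes pointwise rates faster than $T^{-(\beta-d/2)/(2\beta)}$.

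## 3 Lower bound for pathwise estimation

**Theorem 1** *Let $\beta>1$ and $L,\lambda>0$, and assume (2.2). Then*
$$\liminf_{T\to\infty}\inf_{\widehat b}\sup_{b\in\Sigma(\beta,L)}\mathbf P_b\big(\mathcal L(\widehat b,b)>\psi_T(\beta,L,\lambda)\big)\ge1-\mathrm e^{-\lambda},$$
*where the infimum extends over all estimators based on $X^T$.*

The proof is given in Appendix B.1. A bump of width $h$ is visited with probability of order $Sh^{d-2}$. The Sobolev energy must therefore be shared among about $1/(Sh^{d-2})$ bumps. We hide each of them among about $n$ possible sites, which is feasible as long as its $L^2$ norm stays below $\tau$.

The restrictions on $\gamma$ and $\beta$ are necessary in the following sense.

**Corollary 1** *Let $L>0$ and $S=sT^\gamma$, $\gamma\ge0$.*

(a) *If $\beta>1$, $\gamma\ge\gamma_\beta$ and $e>(\beta-d/2)_+/(2\beta)$, then $\inf_{\widehat b}\sup_{\Sigma(\beta,L)}\mathbf P_b(\mathcal L(\widehat b,b)>T^{-e})\to1$.*

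(b) *If $0<\beta\le1$, there is $c>0$ such that $\inf_{\widehat b}\sup_{\Sigma(\beta,L)}\mathbf P_b(\mathcal L(\widehat b,b)>c)\ge1/3$ for all $T\ge1$.*

## 4 Construction of sharp estimators

Fix $\beta^*\ge\beta$ and an even kernel $K\in C_c^\infty(\mathbb R^d)$ such that
$$0\le\mathcal FK\le1,\qquad 1-\mathcal FK(\xi)\le C|\xi|^{\beta^*+1},\qquad \mathcal FK(\xi)\ge\tfrac12\ \text{ for }|\xi|\le2. \tag{4.1}$$
For example, take $\mathcal FK=1-(1-(\mathcal Fk)^2)^m$, where $2m\ge\beta^*+1$ and $k$ is a smooth even density with small support. The procedure has two fixed tuning constants, a small $\delta>0$ and a large $M$.

**The preliminary density estimator** Let $\widetilde\mu$ be the normalized occupation measure of $X$ on $[0,(1-\delta)T]$. Define
$$\widetilde\rho:=K_{h/M}*\widetilde\mu,\qquad\widehat\rho:=K_{Mh}*\widetilde\rho,\qquad\widetilde\phi:=\tfrac12(\widetilde\rho-\widehat\rho),\qquad Y:=\Big(\nabla\widetilde\phi,\ \frac{\widetilde\phi}{M^2h}\Big).$$
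If $\min\widehat\rho\le0$, set $\widehat b:=0$. Otherwise proceed as follows.

**Main part of the procedure** Partition $\mathbb T^d$ into cubes $Q$ of side $r:=1/\lceil1/(M^4h)\rceil$ with centres $x_Q$. Write $\|\cdot\|_Q$ for the $L^2$ norm on the concentric cube $5Q$. Call $Q$ *flagged* if
$$\|Y\|_Q>(1+3\delta)\,\tau\sqrt{\widehat\rho(x_Q)}.$$
On flagged cubes, let $\widehat f:=\nabla\widetilde\phi$. Elsewhere, let $\widehat f(x)$ be the projection of $\nabla\widetilde\phi(x)$ onto the centred Euclidean ball of radius $(1-2\delta)\psi\sqrt{\widehat\rho(x)}$. Finally, put
$$\widehat b=\widehat b_{\beta,L,\lambda}:=\frac{\frac12\nabla\widehat\rho+\widehat f}{\widehat\rho}. \tag{4.2}$$
Insignificant blocks are clipped instead of being set to zero. This accounts for the factor $1/2$ in (2.3).

**Theorem 2** *Let $\beta>1$ and $L,\lambda>0$, and assume (2.2). For every $\varepsilon>0$, the constants $\delta$ and $M$ can be chosen such that*
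$$\limsup_{T\to\infty}\sup_{b\in\Sigma(\beta,L)}\mathbf P_b\big(\mathcal L(\widehat b_{\beta,L,\lambda},b)>\psi_T(\beta,L,\lambda)\big)\le1-\mathrm e^{-\lambda}+\varepsilon.$$
*Consequently, the minimax probability in Theorem 1 converges to $1-\mathrm e^{-\lambda}$.*

The proof is given in Appendix B.2.

## 5 Sharp adaptive drift estimation

In this section $S$ is fixed. Let $\mathcal B=[\beta_*,\beta^*]\times[L_*,L^*]$, where $1<\beta_*<\beta^*<\infty$ and $0<L_*\le L^*<\infty$. Define
$$\mathscr R_T:=\inf_{\widehat b}\sup_{(\beta,L)\in\mathcal B}\sup_{b\in\Sigma(\beta,L)}\mathbf P_b\big(\mathcal L(\widehat b,b)>\psi_T(\beta,L,\lambda)\big).$$

**Theorem 3** *Let $S$ and $\lambda>0$ be fixed.*

(a) *If $d\ge4$, then $\mathscr R_T\to1-\mathrm e^{-\lambda}$.*

(b) *If $d=3$, then $\liminf\mathscr R_T\ge\frac12(1-\mathrm e^{-4\lambda})$. For $\lambda\le1/2$, this is strictly larger than $1-\mathrm e^{-\lambda}$.*

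The proof is given in Appendix B.3. The estimator in (a) is obtained in three steps. Write $h_\beta$ for $h$, and put $\alpha:=\beta_*-1$.

∗ (*Estimation of energies*) Let $\widetilde\mu_1,\widetilde\mu_2$ be the normalized occupation measures of the second and the fourth fifth of $[(1-\delta)T,T]$. For an even weight $w\ge0$, estimate $E[w]:=\sum w|\mathcal Fg|^2$ by
$$\widehat E[w]:=\tfrac14\sum_\xi w(\xi)|\xi|^2\,\mathcal F\widetilde\mu_1(\xi)\,\overline{\mathcal F\widetilde\mu_2(\xi)}.$$
We use $w_\beta(\xi):=|\xi|^{2\beta}\mathcal FK(h_\beta\xi/M)^2$ and, for dyadic $R\in[1,T]$, $v_R(\xi):=|\xi|^2\mathbf 1\{R<|\xi|\le2R\}$. Put
$$\widehat L_\beta^2:=\max\Big\{L_*^2,\frac{\widehat E[w_\beta]+\delta L_*^2}{1-\delta}\Big\},\qquad t_R:=M^{-d-\alpha}R^d\,\frac{\log T}T.$$

∗ (*Admissible indices*) Divide $[\beta_*,\beta^*]$ into $O(\log T)$ intervals of length at most $\delta/\log T$. In each, choose a grid point at which $\mathbb K$ is at most $1+\delta$ times its infimum on the interval. A grid point $\beta$ is *admissible* if $\widehat L_\beta\le2L^*$ and $\widehat E[v_R]\le2t_R$ for all dyadic $R\in[M/h_\beta,T]$.

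∗ (*Selection*) Take $\lambda'$ slightly larger than $\lambda$. Let $\widehat\beta$ minimize $\psi_T(\beta,\widehat L_\beta,\lambda')$ among the admissible points, and use (4.2) with the parameters $(\widehat\beta,\widehat L_{\widehat\beta},\lambda')$. If no point is admissible, return zero.

## 6 Discussion and extensions

**Interpretation of the constant** Each factor in (2.1) has a statistical meaning. The $L^2$ norm decides whether a bump can be located, the Sobolev energy limits the number of bumps, and the capacity is the rate at which the path enters the region of large error. Varying $\lambda$ shows that the minimax probability of exceeding $u\,\psi_T(\beta,L,1)$ tends to $1-\exp(-u^{-p})$, the tail of a Fréchet law. The optimal estimator depends on $u$.

**The role of the dimension** To clip at the right level, one needs to know that hidden bumps are present, but not where they are. For fixed $S$, about $h^{2-d}$ of the $h^{-d}$ sites carry a bump. This is at least the square root of the number of sites precisely when $d\ge4$, and then their total energy can be estimated. For $d=3$, a whole population of bumps of norm just below $\tau/2$ is indistinguishable from zero drift.

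**Questions left open** We have no closed form for $\mathbb K_\beta$, and we do not determine the exact adaptive risk for $d=3$. Noncompact state spaces and nonreversible drifts are not covered.

## Appendix A: Preliminaries

Let $b\in\Pi$, $\mu(\mathrm dx)=\rho(x)\mathrm dx$ and $\mathcal E(w):=\frac12\mu(|\nabla w|^2)$. All constants are uniform on $\Pi$. We use three standard facts; see [2], and [19] for the last one.

(F1) The Sobolev–Poincaré inequality $\|w-\mu w\|_{2d/(d-2)}^2\le C\mathcal E(w)$ holds, since $\rho\asymp1$.

(F2) Ultracontractivity and the spectral gap, both consequences of (F1), give $\|P_t(x,\cdot)-\mu\|_{TV}\le C\mathrm e^{-t/C}$. A bounded number of path segments separated by gaps of order $T$ may thus be replaced by independent stationary ones, at a cost $o(1)$ in total variation.

(F3) For bounded $V$, put $\|V\|_{-1}:=\sup\{\mu(Vw):\mu w=0,\ \mathcal E(w)\le1\}$ and $\Lambda(V):=\sup\{\mu(Vw^2)-\mathcal E(w):\mu(w^2)=1\}$. Then
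$$\operatorname{Var}\int_0^tV(X_u)\,\mathrm du\le2t\|V\|_{-1}^2\le Ct\mu(V^2),\qquad\mathbf E_b\exp\int_0^tV(X_u)\,\mathrm du\le\mathrm e^{t\Lambda(V)}.$$

**Lemma 2** (a) *If $V\ge0$ and $\|V\|_\infty$ is small enough, then $\Lambda(V)\le(1+C\|V\|_\infty)\mu V$.*

(b) *For a smooth vector field $G$, let $F=\frac12\operatorname{div}G$ and $\nu_t(G):=t^{-1}\int_0^tF(X_u)\mathrm du-\mu F$. Put $\varsigma:=\|G\|_{L^2(\mu)}+C\|G\|_{2d/(d+2)}$. Then $\mathbf E_b\nu_t(G)^2\le\varsigma^2/t$ and, for $y>0$,*
$$\mathbf P_b(\nu_t(G)>y)\le\exp\Big(-\frac{ty^2}{2\varsigma^2+C\|G\|_\infty y}\Big).$$
*In particular, $\|\nu_t(G)\|_{L^m(\mathbf P_b)}\le C(\|G\|_2\sqrt{m/t}+\|G\|_\infty m/t)$ for $m\ge2$.*

*Proof* We use the decomposition of [8]. Suppose that $|\mu((V-\mu V)w^2)|\le q\mathcal E(w)$ for all centred $w$, where $q<1$. Splitting a normalized $w$ into its mean and its centred part gives
$$\Lambda(V)-\mu V\le\sup_{x\ge0}\big(2\|V\|_{-1}x-(1-q)x^2\big)=\frac{\|V\|_{-1}^2}{1-q}. \tag{A.1}$$
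For (a), use $q\le C\|V\|_\infty$ and $\|V\|_{-1}^2\le C\|V\|_\infty\mu V$.

For (b), integration by parts yields $\mu(Fw)=-\frac12\mu(G\cdot\nabla w)-\mu(w\,G\cdot b)$. Hence $2\|F\|_{-1}^2\le\varsigma^2$, by Hölder's inequality and (F1). The same identity, applied to $w^2$ and to $1$, gives $|\mu((F-\mu F)w^2)|\le C\|G\|_\infty\mathcal E(w)$ for centred $w$. Now apply (F3), (A.1) and Chernoff's bound to multiples of $F$. □

We shall twice use a *logarithmic cutoff*. This is the radial function $\zeta$ which equals $1$ for $|x|\le r_1$, vanishes for $|x|\ge r_2$, and is affine in $\log|x|$ in between. It satisfies $\|\nabla\zeta\|_d\to0$ as $r_2/r_1\to\infty$.

**Lemma 3** *Let $A\subset\mathbb T^d$ be measurable, and let $\pi(A)$ be the probability that the stationary process visits $A$ during a given interval of length $S$.*

(a) *$\pi(A)\ge1-\mathrm e^{-S\kappa(A)}$, where $\kappa(A):=\inf\{\mathcal E(w):\mu(w^2)=1,\ w=0\text{ a.e. on }A\}$.*

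(b) *A cube of side $r\le1/4$ has $\pi\le CSr^{d-2}$. For $U\in H^1(\mathbb T^d)$, one has $\pi(\{|U|>y\})\le C\sqrt S\,\|U\|_{H^1}/y$.*

(c) *Let $A$ be covered by finitely many compact sets $A_i\subset\mathbb R^d$, each within distance $h^{2/3}$ of a point $z_i$. If $S\sum_i\rho(z_i)\operatorname{cap}A_i\le\lambda_0$ for a constant $\lambda_0$, then $\pi(A)\le1-\mathrm e^{-\lambda_0}+o(1)$ as $h\to0$.*

*Proof* Let $H_k$ be the operator on $L^2(\mu)$ with form $\mathcal E(w)+k\mu(\mathbf 1_Aw^2)$. By the Feynman–Kac formula,
$$1-\pi(A)=\lim_{k\to\infty}\langle1,\mathrm e^{-SH_k}1\rangle_\mu.$$
By Rellich's theorem, the lowest eigenvalue of $H_k$ increases to $\kappa(A)$. This proves (a).

Next, let $\mathbf 1_A\le w\le1$ and $m:=\mu((1-w)^2)$. Positivity of the semigroup and Jensen's inequality for the spectral measure of $1-w$ give
$$1-\pi(A)\ge\lim_k\langle1-w,\mathrm e^{-SH_k}(1-w)\rangle_\mu\ge m\,\mathrm e^{-S\mathcal E(w)/m}. \tag{A.2}$$
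Thus $\pi(A)\le2\mu w+S\mathcal E(w)$. For (b), take a Lipschitz cutoff of the cube, respectively $w=\min(|U|/y,1)$, and use $S\ge s$ and $\pi\le1$.

For (c), take nearly optimal test functions $0\le w_i\le1$ for the $A_i$. Let $\zeta_i$ be logarithmic cutoffs around $z_i$ with radii $2h^{2/3}$ and $h^{1/3}$. The Hölder and Sobolev inequalities give
$$\|\nabla(\zeta_iw_i)\|_2\le(1+o(1))\|\nabla w_i\|_2,\qquad\|\zeta_iw_i\|_2\le Ch^{1/3}\|\nabla w_i\|_2.$$
Hence $w=\max_i\zeta_iw_i$ satisfies $S\mathcal E(w)\le\lambda_0+o(1)$ and $\|w\|_2\to0$. Apply (A.2). □

## Appendix B: Proofs

### B.1: Lower bound

**(I) Construction of the hypotheses.** Fix $\theta,c>0$ and a small $\delta>0$. In this subsection, constants may depend on them. Choose $f=\nabla\phi$ with $\phi\in C_c^\infty$ such that, for $A:=\{|f|\ge1\}$,
$$\int\phi=0,\qquad\|f\|_2=1,\qquad\operatorname{cap}A\ge(1-\delta)\mathbb K_\beta\,\eta_\beta(f)^2.$$
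The first condition is achieved by subtracting a wide flat bump with disjoint support, which changes both norms arbitrarily little. The second is achieved by a dilation.

Define the height $a$, the width $r$ and the number $N$ by
$$a=c\psi,\qquad a^2r^d=\theta^2\tau^2,\qquad Na^2r^{d-2\beta}\eta_\beta(f)^2=(1-\delta)L^2.$$
By (2.4), $r\asymp h$ and $N\asymp1/(Sh^{d-2})$. Since $r^{2\beta-2}=(\theta\tau/a)^{p-2}$, definition (2.3) gives
$$SNr^{d-2}\operatorname{cap}A\ge\lambda_0:=(1-\delta)^2(2/c)^p\,\theta^{p-2}\lambda. \tag{B.1}$$

Let $j=\lceil\log T\rceil$, and choose a multiple $k$ of $j$ with $k^d\sim2N$. Divide the torus into $k^d$ cubic *cells*, grouped into cubic *blocks* of $j^d$ cells. Note that $(kr)^{-d}\asymp n$. In the concentric half-size cube of each cell, we can thus choose $n_1\asymp n$ *sites* $z$ such that the functions $\phi_z:=ar\,\phi((\cdot-z)/r)$ have disjoint supports.

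Draw a random set $\omega$ of sites as follows. Independently, each cell is empty with probability $1/2$, and otherwise contains one uniformly chosen site. Put
$$\rho_\omega:=1+2\sum_{z\in\omega}\phi_z,\qquad b_z:=\frac{\nabla\phi_z}{1+2\phi_z},\qquad O_z:=\{|\nabla\phi_z|>(1-\delta)a\}.$$
Let $b_\omega:=\sum_{z\in\omega}b_z$ and $O_\omega:=\bigcup_{z\in\omega}O_z$. For large $T$, the drift $b_\omega$ belongs to $\Pi$ and has invariant density $\rho_\omega=1+o(1)$.

Call $\omega$ *regular* if, in every block, the proportion of occupied cells is within $j^{-1/2}$ of $1/2$. By Hoeffding's inequality and a union bound, this has probability tending to one.

**Lemma 4** *For large $T$, every regular $\omega$ satisfies $b_\omega\in\Sigma(\beta,L)$ and $S\kappa(O_\omega)\ge\lambda_0-o(1)$, where $\kappa$ refers to $b_\omega$.*

*Proof* Let $\Gamma$ be the inverse Fourier transform of $|\xi|^{2\beta+2}|\mathcal F\phi|^2$. The latter function has $d+1$ integrable derivatives, so $|\Gamma(x)|\le C(1+|x|)^{-d-1}$. By Poisson summation,
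$$\eta_\beta(b_\omega\rho_\omega)^2=a^2r^{d-2\beta}\sum_{z,z'\in\omega}\sum_{m\in\mathbb Z^d}\Gamma\Big(\frac{z-z'+m}r\Big).$$
The points of $\omega+\mathbb Z^d$ are $1/(2k)$-separated, $kr\to0$, $|\omega|\sim N$ and $\Gamma(0)=\eta_\beta(f)^2$. The right-hand side is therefore $(1-\delta+o(1))L^2$.

Now let $w\in H^1$ vanish on $O_\omega$. Consider a cell $J$ occupied at $z$, and let $w_J$ be the mean of $w$ on $J$. Take a logarithmic cutoff $\zeta$ around $z$ with radii $Cr$ and $1/(4k)$. The function $\zeta(w_J-w)$ equals $w_J$ near $z+rA$. By the scale-invariant Sobolev–Poincaré inequality on $J$,
$$w_J^2\,r^{d-2}\operatorname{cap}A\le(1+o(1))\,\tfrac12\int_J|\nabla w|^2.$$
Replacing $w$ by its cell means or by its block means changes it by at most $C(j/k)\|\nabla w\|_2$ in $L^2$. By regularity, a function which is constant on blocks has a fraction $1/2+o(1)$ of its squared norm on the occupied cells. Therefore,
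$$\|w\|_2\le\Big((2+o(1))k^{-d}\sum_{J\text{ occupied}}w_J^2\Big)^{1/2}+\frac{Cj}k\|\nabla w\|_2\le\Big(\frac{1+o(1)}{\sqrt{Nr^{d-2}\operatorname{cap}A}}+\frac{Cj}k\Big)\sqrt{\mathcal E(w)}.$$
Since $j/k\to0$ and $S\ge s$, (B.1) completes the proof. □

**(II) Reduction to locating one bump.** To prove Theorem 1, take $\theta=1-\delta$ and $c=2/(1-2\delta)$. Let $\mathbf P$ be the joint law of $\omega$ and the path. Let $\mathcal V$ be the set of sites $z$ for which $O_z$ is visited during $[T+\delta s,T+S]$. Given $\widehat b$, say that a configuration $\omega'$ *fits* if $\mathcal L(\widehat b,b_{\omega'})\le\psi$.

If two configurations differ at $z$, their drifts differ by at least $(1-\delta-o(1))c\psi$ on $O_z$, and $(1-\delta)c>2$. Hence all fitting configurations have the same intersection with $\mathcal V$. If this intersection is nonempty, let $\widehat z$ be its first element in a fixed order. Otherwise $\widehat z$ is undefined. Note that $\widehat z$ is a function of the path alone. By Lemmas 3(a) and 4,
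$$\mathbf P(\omega\text{ fits})\le\mathbf P(\omega\cap\mathcal V=\emptyset)+\mathbf P(\widehat z\in\omega)\le\mathrm e^{-(1-\delta)\lambda_0}+o(1)+\mathbf P(\widehat z\in\omega). \tag{B.2}$$

**(III) Completion of the proof.** We show that $\mathbf P(\widehat z\in\omega)\to0$. Replace the path after time $T$ by a Brownian motion started at $X_T$. By Girsanov's theorem, the Kullback–Leibler cost is at most $CSN\tau^2\asymp h^2\psi^2\to0$. We may thus work under the modified law, for which the future carries no additional information on $\omega$.

Since the supports are disjoint, the likelihood of $X^T$ with respect to $\mathbf P_0$ is $\prod_{z\in\omega}\ell_z$, where
$$\ell_z:=(1+2\phi_z(X_0))\exp\Big(\int_0^Tb_z(X_t)\cdot\mathrm dX_t-\frac12\int_0^T|b_z(X_t)|^2\mathrm dt\Big).$$
The posterior is therefore a product over the cells. The posterior probability of $z\in\omega$ equals $\ell_z/(n_1+\sum_{z'}\ell_{z'})\le\ell_z/n_1$, where the sum runs over the cell of $z$. Consequently,
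$$\mathbf P\big(\widehat z\in\omega,\ \ell_{\widehat z}\le n^{1-\delta}\big)\le n^{1-\delta}/n_1\to0.$$

Given a configuration $\omega\ni z$,
$$\log\ell_z=o(1)+\int_0^Tb_z(X_t)\cdot\mathrm dW_t+\frac12\int_0^T|b_z(X_t)|^2\mathrm dt.$$
This has mean $(\theta^2+o(1))\log n$ and, by (F3), variance $O(\log T)$. As $\theta^2<1-\delta$, the event $\ell_z>n^{1-\delta}$ has probability $O(1/\log T)$.

Given the past, $X_{T+\delta s}$ has a bounded density. By Lemma 3(b), $z\in\mathcal V$ thus has conditional probability at most $CSh^{d-2}$. Summing over the $O(N)$ sites of $\omega$, we get
$$\mathbf P\big(\widehat z\in\omega,\ \ell_{\widehat z}>n^{1-\delta}\big)\le CNSh^{d-2}/\log T\to0.$$
By (B.2), the Bayes error probability is at least $1-\mathrm e^{-(1-\delta)\lambda_0}-o(1)$. The prior gives mass $1-o(1)$ to $\Sigma(\beta,L)$, and $\lambda_0\to\lambda$ as $\delta\to0$. Theorem 1 follows. □

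*Proof (of Corollary 1)* (a) Up to a logarithmic factor, $\psi$ is of order $T^{-e(\gamma)}$, where
$$e(\gamma)=\frac{\beta-1-\gamma d/2}{2\beta+d-2},\qquad e(\gamma_\beta)=\frac{(\beta-d/2)_+}{2\beta}.$$
The loss increases with $S$. Apply Theorem 1 with some $\gamma'<\gamma_\beta$ such that $e(\gamma')<e$, and let $\lambda\to\infty$.

(b) Since $\Sigma(1,L)\subset\Sigma(\beta,L)$, we may assume $\beta=1$. Use construction (I) with any $f=\nabla\phi$ such that $\int\phi=0$ and $\operatorname{cap}A>0$, with $\delta=1/2$, and with a small constant height $a$. Keep $T$ fixed, let $r\to0$, define $N$ by the same energy equation, and take $j=\lceil\log(1/r)\rceil$.

For a regular $\omega$, the proof of Lemma 4 gives $b_\omega\in\Sigma(1,L)$ and $\kappa(O_\omega)\ge c'/a^2$, with $c'>0$ independent of $a$. So $O_\omega$ is visited with probability at least $3/4$ if $a$ is small. On this event, one of $\mathcal L(\widehat b,0)$ and $\mathcal L(\widehat b,b_\omega)$ exceeds $a/5$. On $[0,T+S]$, the divergence between the two laws is at most $C(T+S)Na^2r^d+o(1)$, which vanishes as $r\to0$. The two error probabilities thus sum to at least $2/3$. □

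### B.2: Upper bound

The symbols $\phi$, $f$ and $r$ now refer to Sect. 4. Put $\rho^\flat:=K_{h/M}*\rho$, $g^\flat:=K_{h/M}*g$, $\phi:=\mathbf E_b\widetilde\phi$ and $f:=\nabla\phi$. Constants $C$ do not depend on $\delta$ or $M$, while constants $C_M$ may depend on both.

**Proposition 1** *Let $(\beta,L,\lambda)$ range over a compact subset of $(1,\beta^*]\times(0,\infty)^2$ on which (2.2) holds. Let $\delta$ be small and $M\ge M_0(\delta)$. Uniformly in these parameters, in $\psi'\ge\psi$ and in $b\in\Pi$ with $\eta_\beta(g^\flat)\le L$, the estimator (4.2) satisfies*
$$\mathbf P_b\big(\mathcal L(\widehat b,b)>\psi'\big)\le1-\mathrm e^{-\lambda}+C\delta+\frac{C\sqrt S\,\eta_1(g-g^\flat)}{\delta\psi'}+o(1).$$

For $b\in\Sigma(\beta,L)$, (4.1) and (2.4) give $\eta_\beta(g^\flat)\le L$ and $\sqrt S\,\eta_1(g-g^\flat)\le CM^{1-\beta}\psi$. Theorem 2 follows by choosing first $\delta$ and then $M$.

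*Proof* By (F2), we may assume that the future path is stationary and independent of $\widetilde\mu$. Write $\rho_Q:=\rho(x_Q)$, $\overline Y:=\mathbf E_bY$ and $Z:=Y-\overline Y$. Since $2\phi=\rho^\flat-K_{Mh}*\rho^\flat$, (4.1) implies
$$\eta_{\beta+1}(\phi)\le L,\qquad\|\phi\|_2\le C(Mh)^{\beta+1},\qquad\|\overline Y\|_2\le C_Mh^\beta. \tag{B.3}$$

**(I) Capacity of the undetected signal.** For fixed $u,v>0$, let $A(u,v)$ be the set of points $x$ which satisfy $|f(x)|\ge2v\psi\sqrt{\rho(x)}$ and lie in a cube $Q$ with $\|\overline Y\|_Q\le u\tau\sqrt{\rho_Q}$. We claim that
$$\pi(A(u,v))\le1-\exp\big(-(1+\delta)\lambda u^{p-2}v^{-p}\big)+o(1). \tag{B.4}$$

Choose a smooth $0\le\chi\le1$ which equals $1$ near $[0,r]^d$, is supported within distance $r/M$ of this cube, and satisfies $|\nabla^i\chi|\le C_i(M/r)^i$. Regard $\phi$ as a periodic function on $\mathbb R^d$, and put $f_z:=\nabla(\chi(\cdot-z)\phi)$. Parseval's identity in $z$ gives
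$$\int_{[0,1]^d}\eta_\beta(f_z)^2\,\mathrm dz=\sum_\xi|\mathcal F\phi(\xi)|^2\,(2\pi)^{-d}\int|\xi+\xi'|^{2\beta+2}|\mathcal F\chi(\xi')|^2\,\mathrm d\xi'.$$
We have $|\xi+\xi'|^{2\beta+2}\le(1+\delta/4)|\xi|^{2\beta+2}+C_\delta|\xi'|^{2\beta+2}$ and $\eta_{\beta+1}(\chi)^2\le Cr^d(M/r)^{2\beta+2}$. By (B.3) and $r\sim M^4h$, the integral is at most
$$r^d\big[(1+\delta/4)(1+2/M)^dL^2+C_\delta(M^2h/r)^{2\beta+2}\big]\le(1+\delta/2)r^dL^2$$
for large $M$. Hence some translate $\mathcal G$ of the grid $r\mathbb Z^d/\mathbb Z^d$ satisfies $\sum_{z\in\mathcal G}\eta_\beta(f_z)^2\le(1+\delta/2)L^2$.

Suppose that $z+[0,r]^d$, $z\in\mathcal G$, meets $A(u,v)$ in the cube $Q$. Then $f_z$ is supported in $5Q$, and
$$\|f_z\|_2\le\|f\|_Q+\frac{CM}r\|\phi\|_Q\le(1+C/M)\,u\tau\sqrt{\rho_Q}.$$
On $z+[0,r]^d$ we have $f_z=f$. The part of $A(u,v)$ in this cube is thus contained in $A_z:=\{|f_z|\ge(1-o(1))2v\psi\sqrt{\rho(z)}\}$. In (2.1) the powers of $\rho$ cancel, and we get
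$$\rho(z)\operatorname{cap}A_z\le(1+C/M+o(1))\,\mathbb K_\beta(2v\psi)^{-p}(u\tau)^{p-2}\eta_\beta(f_z)^2.$$
Summing over these $z$, inserting (2.3) and applying Lemma 3(c) proves (B.4).

**(II) The stochastic error.** We have $\widetilde\phi=\frac12D*\widetilde\mu$, where $D:=K_{h/M}-K_{h/M}*K_{Mh}$ satisfies $0\le\mathcal FD\le1$. Since $\partial_tK_t=-t^{-1}\operatorname{div}(xK_t)$,
$$D=\operatorname{div}H,\qquad H:=K_{h/M}*\int_0^{Mh}xK_t(x)\,\frac{\mathrm dt}t,\qquad\|H\|_1\le CMh.$$
Write $\nu=\nu_{(1-\delta)T}$. Every component of $Z(x)$ and of $h\nabla Z(x)$ is of the form $\nu(G)$, with $\|G\|_2\le C_Mh^{-d/2}$ and $\|G\|_\infty\le C_Mh^{-d}$. By Lemma 2(b) and (2.4),
$$\big\||Z(x)|+h|\nabla Z(x)|\big\|_{L^m(\mathbf P_b)}\le C_Mh^{-d/2}\sqrt{m/T},\qquad2\le m\le\log T. \tag{B.5}$$
Morrey's inequality on $5Q$, with $m=2d$, gives
$$\mathbf E_b\sup_{5Q}|Z|\le C_M\psi/\sqrt{\log T}. \tag{B.6}$$

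We also need the sharp tail bound
$$\mathbf P_b\big(\|Z\|_Q>(1+2\delta)\tau\sqrt{\rho_Q}\big)=o(1/n). \tag{B.7}$$
Take $m=\log T$ in (B.5). By the Minkowski and Markov inequalities, $\|\nabla Z\|_Q\le C_M\tau/h$ outside an event of probability $T^{-2}$. By Poincaré's inequality, $Z$ is then within $\delta^2\tau$ of its projection onto the step functions on a subdivision of $5Q$ into $C_M$ cubes. So there is a deterministic set of at most $C_M$ unit vectors $e\in L^2(5Q;\mathbb R^{d+1})$ such that
$$\|Z\|_Q\le(1+\delta^2)\max_e\langle Z,e\rangle+\delta^2\tau.$$
For $e=(e',e'')$, we have $\langle Z,e\rangle=\nu(G_e)$ with $G_e:=-D*e'+(M^2h)^{-1}H*e''$. This field is supported within distance $C_Mh$ of $x_Q$, and
$$\|G_e\|_2\le1+C/M,\qquad\tau\|G_e\|_\infty\le C_M\psi\to0.$$
Hence $\varsigma\le(1+C/M+o(1))\sqrt{\rho_Q}$, and Lemma 2(b) gives
$$\mathbf P_b\big(\langle Z,e\rangle>(1+\delta)\tau\sqrt{\rho_Q}\big)\le\exp\Big(-\frac{(1-\delta)(1+\delta)^2\log n}{(1+C/M+o(1))^2}\Big)\le n^{-1-\delta/2}.$$
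This proves (B.7).

Finally, apply Lemma 2(b) to the components of $\nabla\widehat\rho(x)$, for which $\|G\|_2\le C(Mh)^{-d/2}$ and $\|G\|_\infty\le C(Mh)^{-d}$. These components are $Ch^{-d-2}$-Lipschitz in $x$, and $\widehat\rho-\mathbf E_b\widehat\rho$ has integral zero. A union bound over a grid of polynomial size shows that, with probability $1-o(1)$,
$$\|\widehat\rho-\mathbf E_b\widehat\rho\|_\infty+\|\nabla(\widehat\rho-\mathbf E_b\widehat\rho)\|_\infty\le CM^{-d/2}\psi. \tag{B.8}$$
On this event, $\widehat\rho/\rho\to1$ uniformly.

**(III) The cubes visited by the path.** Choose $u_0\le\delta/2$ so small that $u_0^{p-2}(\delta/8)^{-p}\le\delta$. Call $Q$ *rough* if $\|\overline Y\|_Q>u_0\tau\sqrt{\rho_Q}$. By (B.3) and (2.4), there are at most $C_M/(Sh^{d-2})$ rough cubes. By Lemma 3(b), the expected number of visited cubes is at most $C_Mn$, and that of visited rough cubes is at most $C_M$.

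By independence, (B.6) and (B.7), the following holds with probability $1-o(1)$:

- every visited cube satisfies $\|Z\|_Q\le(1+2\delta)\tau\sqrt{\rho_Q}$;
- every visited rough cube satisfies $\sup_{5Q}|Z|\le\psi(\log T)^{-1/4}$, and hence $\|Z\|_Q=o(\tau)$.

By (B.4), the path visits $A(1+4\delta,1-2\delta)\cup A(u_0,\delta/8)$ with probability at most $1-\mathrm e^{-\lambda}+C\delta+o(1)$. Let $x$ lie in a visited cube $Q$ and outside this union. There are three cases.

1. $Q$ is not rough. Then it is not flagged, and $|\widehat f(x)|+|f(x)|\le(1-2\delta+\delta/4+o(1))\psi\sqrt{\rho(x)}$.
2. $Q$ is rough and flagged. Then $|\widehat f(x)-f(x)|=o(\psi)$.
3. $Q$ is rough and not flagged. Then $\|\overline Y\|_Q\le(1+4\delta)\tau\sqrt{\rho_Q}$, so that $|f(x)|<2(1-2\delta)\psi\sqrt{\rho(x)}$. The projection is a contraction, and therefore $|\widehat f(x)-f(x)|\le(1-2\delta+o(1))\psi\sqrt{\rho(x)}$.

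In each case, $|\widehat f(x)-f(x)|\le(1-3\delta/2)\psi\sqrt{\rho(x)}$. Now $\mathbf E_b\widehat\rho=\rho^\flat-2\phi$, and
$$\widehat\rho\,(\widehat b-b)=(\widehat f-f)+\tfrac12\nabla(\widehat\rho-\mathbf E_b\widehat\rho)+(g^\flat-g)+b(\rho-\widehat\rho).$$
By (B.8), for large $M$ and at all such $x$,
$$\sqrt\rho\,|\widehat b-b|\le(1-\delta)\psi+CU,\qquad U:=|g-g^\flat|+|\rho-\rho^\flat|+|\phi|.$$
Here $\|U\|_{H^1}\le C\eta_1(g-g^\flat)+C_Mh^\beta$, and $\sqrt S\,h^\beta=o(\psi)$. Applying Lemma 3(b) to $\{CU>\delta\psi'\}$ completes the proof. □

### B.3: Adaptation

*Proof (of Theorem 3(a))* The lower bound is Theorem 1. For the upper bound, (F2) allows us to treat $\widetilde\mu$, $\widetilde\mu_1$, $\widetilde\mu_2$ and the future path as independent.

**(I) The energy estimates.** By Lemma 2(b), the fields $\frac12\nabla\widetilde\mu_i$ have mean $g$, and their covariance operators on $L^2$ have norm at most $C_M/T$. Thus $\widehat E[w]$ is unbiased, and
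$$\operatorname{Var}\widehat E[w]\le C_M\Big(T^{-2}\sum_\xi w(\xi)^2+T^{-1}\|w\|_\infty E[w]\Big).$$
We have $\sum w_\beta^2\le C_Mh_\beta^{-4\beta-d}$, $\|w_\beta\|_\infty\le C_Mh_\beta^{-2\beta}$ and $T^{-1}\asymp h_\beta^{2\beta+d-2}/\log T$. Chebyshev's inequality yields
$$\mathbf P_b\big(|\widehat E[w_\beta]-E[w_\beta]|>\delta(E[w_\beta]+L_*^2)\big)\le C_M\Big(\frac{h_\beta^{d-4}}{\log^2T}+h_\beta^{d-2}\Big),$$
and similarly
$$\mathbf P_b\big(|\widehat E[v_R]-E[v_R]|>\tfrac12(E[v_R]+t_R)\big)\le C_M\Big(\frac{R^{4-d}}{\log^2T}+\frac{R^{2-d}}{\log T}\Big).$$
Since $d\ge4$, the sum of these bounds over all grid points and all dyadic $R\le T$ is $O(1/\log T)$. We work on the complementary event. There, every grid point satisfies
$$E[w_\beta]\le\widehat L_\beta^2\le(1+C\delta)\max\{E[w_\beta],L_*^2\}. \tag{B.9}$$
Moreover, $E[v_R]\le t_R$ implies $\widehat E[v_R]\le2t_R$, which in turn implies $E[v_R]\le5t_R$.

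**(II) A good index is admissible.** Let $b\in\Sigma(\beta,L)$ with $(\beta,L)\in\mathcal B$. Write $h=h_\beta$ and $\psi=\psi_T(\beta,L,\lambda')$, where $\lambda'\in[\lambda,2\lambda]$. Let $\beta_1$ be the grid point in the interval containing $\beta$, so that $h_{\beta_1}\asymp h$.

For large $T$ and all nonzero frequencies,
$$|\xi|^{2(\beta_1-\beta)}\mathcal FK(h_{\beta_1}\xi/M)^2\le\mathrm e^{2\delta}.$$
This is immediate for $|\xi|\le T$, and it follows from the rapid decay of $\mathcal FK$ for $|\xi|>T$. Hence $E[w_{\beta_1}]\le\mathrm e^{2\delta}L^2$ and $\widehat L_{\beta_1}\le(1+C\delta)L$. For $R\ge M/h_{\beta_1}$ and large $M$,
$$\frac{E[v_R]}{t_R}\le\frac{R^{2-2\beta}L^2}{t_R}\le CM^{d+\alpha}(Rh)^{-(2\beta+d-2)}\le CM^{-\alpha}\le1.$$
So $\beta_1$ is admissible. Since $|\beta_1-\beta|\le\delta/\log T$ and $\mathbb K_{\beta_1}\le(1+\delta)\mathbb K_\beta$, the selected normalization satisfies $\widehat\psi\le\psi':=(1+C\delta)\psi$.

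**(III) The selected estimator.** Put $\widehat h=h_{\widehat\beta}$ and $g^\flat=K_{\widehat h/M}*g$. By (B.9), $\eta_{\widehat\beta}(g^\flat)\le\widehat L_{\widehat\beta}\le2L^*$. We bound $\eta_1(g-g^\flat)^2$ on three frequency ranges.

- By (4.1), the range $|\xi|\le2M/\widehat h$ contributes at most $C(\widehat h/M)^{2\widehat\beta-2}E[w_{\widehat\beta}]\le CM^{-2\alpha}\widehat\psi^{\,2}$.
- By admissibility, the range $2M/\widehat h<|\xi|\le M/h$ contributes at most $5\sum_{R\le M/h}t_R\le CM^{-\alpha}\psi^2$.
- Since $b\in\Sigma(\beta,L)$, the range $|\xi|>M/h$ contributes at most $(h/M)^{2\beta-2}L^2\le CM^{-2\alpha}\psi^2$.

Apply Proposition 1 conditionally on $\widetilde\mu_1,\widetilde\mu_2$. Uniformly on the scale,
$$\mathbf P_b\big(\mathcal L(\widehat b,b)>\psi'\big)\le1-\mathrm e^{-\lambda'}+C\delta+CM^{-\alpha/2}/\delta+o(1).$$
Choose $\lambda'=(1+C'\delta)\lambda$, with $C'$ so large that $\psi'\le\psi_T(\beta,L,\lambda)$. Letting $T\to\infty$, then $M\to\infty$ and then $\delta\to0$ proves (a). □

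*Proof (of Theorem 3(b))* Use construction (I) of Appendix B.1 for $(\beta_*,L_*)$, with $\theta=(1-\delta)/2$ and $c=1/(1-2\delta)$. By (B.1), $\lambda_0\to4\lambda$ as $\delta\to0$. Since $d=3$ and $S$ is fixed, there are $k^3\asymp1/h\asymp\sqrt n$ cells.

We first show that, on $[0,T+S]$, the mixture of the laws $\mathbf P_{b_\omega}$ is within $o(1)$ of $\mathbf P_0$ in total variation. At a cost $o(1)$, all processes may be started from the uniform law. Let $\ell_\omega$ be the resulting Girsanov density. For two configurations,
$$\mathbf E_0[\ell_\omega\ell_{\omega'}]=\mathbf E\exp\int_0^{T+S}V(X_t)\,\mathrm dt,\qquad V:=\sum_{z\in\omega\cap\omega'}|b_z|^2.$$
On the right, $X$ has drift $b_\omega+b_{\omega'}\in\Pi$. Its invariant density is proportional to $\rho_\omega\rho_{\omega'}$, hence equal to $1+o(1)$. We have $\|V\|_\infty\to0$ and $T\theta^2\tau^2=\frac12(1-\delta)^2\log n$. By (F3) and Lemma 2(a),
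$$\mathbf E_0[\ell_\omega\ell_{\omega'}]\le(1+o(1))\,n^{(1-\delta)|\omega\cap\omega'|/2}.$$
Two independent configurations share a site in a given cell with probability $1/(4n_1)$. The second moment of the mixture density is therefore at most
$$(1+o(1))\Big(1+\frac{n^{(1-\delta)/2}}{4n_1}\Big)^{k^3}\le(1+o(1))\exp\big(Cn^{-\delta/2}\big)\to1,$$
which proves the claim.

Put $\psi=\psi_T(\beta_*,L_*,\lambda)$ and $\psi^*=\psi_T(\beta^*,L_*,\lambda)$, so that $\psi^*=o(\psi)$. Suppose that $\mathcal L(\widehat b,0)\le\psi^*$ and that the path visits $O_\omega$ during $[T,T+S]$. Then $\mathcal L(\widehat b,b_\omega)>\psi$, because $(1-\delta)c>1$. Lemmas 3(a) and 4 and the total variation bound now give
$$1-\mathrm e^{-\lambda_0}\le\mathbf P\big(\mathcal L(\widehat b,b_\omega)>\psi\big)+\mathbf P_0\big(\mathcal L(\widehat b,0)>\psi^*\big)+o(1).$$
Since $0\in\Sigma(\beta^*,L_*)$, it follows that $2\liminf\mathscr R_T\ge1-\mathrm e^{-4\lambda}$. Finally, with $x=\mathrm e^{-\lambda}$,
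$$\frac{1-x^4}{2(1-x)}=\frac{(1+x)(1+x^2)}2>1\qquad\text{for }\lambda\le1/2.\qquad\square$$
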